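# Inverter Probing for Learning Loads: An Exact Identifiability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Most loads on a distribution feeder are not metered in real time. They can be inferred by changing inverter injections over $T$ short slots and recording the response at the metered buses. The existing guarantee for this task is only sufficient, requires every non-metered bus to neighbor a metered one, and treats the non-zero Jacobian entries as free numbers. This work gives a necessary and sufficient condition under which the actual Jacobian of the AC equations with phasor data has full rank, for almost all admittances, loads, and probing injections. It holds for every $T$, on radial and meshed single-phase grids. Up to two explicit exceptions, probing succeeds exactly when each non-metered bus can send one unit of flow to the metered buses, with no bus carrying more than $T$ units. The minimum number of slots can therefore be found by max-flow computations, and loads arbitrarily far from any meter can be identified.

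## I. Introduction

Operating a feeder requires knowing its loads, yet only a few buses report data in real time. Bhela, Kekatos, and Veeramachaneni proposed closing this gap with smart inverters [1], [2]. Inverter injections are varied over $T$ slots while the non-metered loads stay constant, and the $T$ power flow problems are solved jointly. They call this the *probing-to-learn* (P2L) task.

The main theorem of [1] concerns phasor data. For even $T$, its hypothesis amounts to assigning every non-metered bus to an *adjacent* metered bus, at most $T$ to each. It concludes that the Jacobian has full structural rank, meaning that some matrix with the same sparsity pattern has full rank. To our knowledge, this is still the best guarantee for general $T$. The actual Jacobian has been examined numerically [2].

Conditions based on vertex-disjoint paths have appeared in related settings. They characterize structural rank for two slots of non-phasor data on radial grids [3]. They also govern the generic rank of transfer matrices [4], the identifiability of linear networks [5], and the rank of harmonic embeddings of graphs [6]. These results do not determine the rank of the P2L Jacobian, whose $T$ diagonal blocks share the same admittances and must correspond to the same loads.

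This work makes three contributions. First, Section III characterizes successful probing exactly, for every $T$ and every feeder graph. Second, it identifies two obstructions that sparsity patterns cannot detect, and proves that there are no others. Third, Section IV computes the minimum number of slots. Compared with [1, Th. 1]: *i)* adjacency is replaced by paths of any length; *ii)* the condition is necessary as well as sufficient; and *iii)* the conclusion concerns the actual Jacobian.

Regarding *notation*, vectors and matrices are boldface and sets are calligraphic. Canonical vectors are denoted by $\mathbf e_i$, the all-one vector by $\mathbf 1$, and the Kronecker product by $\otimes$. A bar denotes conjugation. A property is *generic* if it holds outside a proper algebraic subset of the parameters.

## II. Grid Probing Model

A feeder is a connected simple graph $\mathcal G$ with complex line admittances. Shunts are neglected, so the bus admittance matrix $\mathbf Y$ is the weighted Laplacian of $\mathcal G$. The buses are split into the metered set $\mathcal M$ and the non-metered set $\mathcal O$, with $O:=|\mathcal O|\ge1$. The substation $0\in\mathcal M$ has fixed voltage $v_0=1$, and the buses in $\mathcal P:=\mathcal M\setminus\{0\}$ are probed.

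The injection at bus $n$ is $s_n(\mathbf v)=v_n\overline{(\mathbf{Yv})_n}$. The P2L task with phasor data [1] seeks states $\mathbf v^1,\dots,\mathbf v^T$ satisfying

$$
\begin{aligned}
&|v_n^t|,\ \angle v_n^t,\ s_n(\mathbf v^t)\ \text{ match the data}, && n\in\mathcal M,\ t\le T,\\
&s_n(\mathbf v^t)=s_n(\mathbf v^{t+1}), && n\in\mathcal O,\ t<T.
\end{aligned}\tag{1}
$$

Let $\mathbf J$ be the Jacobian of (1) with respect to the real and imaginary parts of all voltages. Its kernel consists of the perturbations with

$$
\delta\mathbf v^t_{\mathcal M}=\mathbf 0,\qquad(\mathbf Y\delta\mathbf v^t)_{\mathcal M}=\mathbf 0,\qquad\delta\mathbf s^t_{\mathcal O}\ \text{independent of }t.\tag{2}
$$

If $\mathbf J$ has full column rank, the data determine the states and the loads locally.

A non-metered bus is *shielded* if all its paths to $\mathcal P$ pass through the substation. Probing cannot move the voltage of such a bus. An *experiment* consists of the line admittances, the loads on $\mathcal O$, and the injections on $\mathcal P$ in each slot. A *state sequence* of an experiment consists of one power flow solution per slot, with shielded buses keeping their voltages across slots.

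**Definition 1.** Probing over $T$ slots is *successful* if, for Lebesgue-almost every experiment, $\mathbf J$ has full column rank at all its state sequences.

## III. Exact Identifiability with Phasor Data

For a set of buses $\mathcal S$, let $\rho(\mathcal S)$ be the maximum number of vertex-disjoint paths from $\mathcal S$ to $\mathcal M$. A metered bus counts as a path of length zero. By Menger's theorem, $\rho(\mathcal S)$ is also the smallest number of buses meeting all paths from $\mathcal S$ to $\mathcal M$. The set $\mathcal S$ is *independent* if $\rho(\mathcal S)=|\mathcal S|$.

**Theorem 1.** *Probing over $T\ge1$ slots is successful if and only if:*

- *c1) $|\mathcal S|\le T\rho(\mathcal S)$ for every $\mathcal S\subseteq\mathcal O$;*
- *c2) at most one bus is shielded; and*
- *c3) if $T=2$, no non-metered bus of degree one has a non-metered neighbor.*

Necessity holds in the following strong form. All lemmas are proved in the appendix.

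**Lemma 1.** *If one of c1)–c3) fails, $\mathbf J$ is rank deficient at every state sequence of every experiment.*

Experiments with small injections and nonsingular reduced admittance matrix have state sequences, so Lemma 1 rules out success. For the rest of this section, assume c1)–c3). We will construct one complex-valued experiment of full rank, and show that this suffices.

### A. Complex experiments

As is customary in algebraic studies of power flow [7], we treat conjugates as independent variables. Let $\mathbf A$ and $\mathbf B$ be Laplacians of $\mathcal G$ with unrelated complex weights $\mathbf a$ and $\mathbf b$, some of which may be zero. Consider

$$
v_n^t(\mathbf{Bw}^t)_n=s_n,\qquad w_n^t(\mathbf{Av}^t)_n=\sigma_n,\qquad n\in\mathcal O,\tag{3}
$$

with $v_0^t=w_0^t=1$. The physical case is $\mathbf A=\mathbf Y$, $\mathbf B=\bar{\mathbf Y}$, $\mathbf w^t=\bar{\mathbf v}^t$, and $\sigma_n=\bar s_n$.

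A state is *regular* if the Jacobian of its $2O$ equations with respect to $(\mathbf v^t_{\mathcal O},\mathbf w^t_{\mathcal O})$ is invertible. A *complex experiment* is a solution of (3) with $T$ regular states that agree at shielded buses. Its *sensitivity matrix* $\mathbf S$ is the derivative of the metered currents

$$
\big((\mathbf{Bw}^t)_{\mathcal M},\,(\mathbf{Av}^t)_{\mathcal M}\big)_{t=1}^T
$$

with respect to $(\mathbf s,\boldsymbol\sigma)$, at fixed metered voltages. The two groups of currents are called the $s$-*channel* and the $\sigma$-*channel*, respectively.

**Lemma 2.** *If $\mathbf S$ has full column rank for one complex experiment, probing is successful.*

### B. Reduction to the core

Let $\mathcal C$ collect the non-metered buses that lie on a path between two distinct metered buses. The *core* is the subgraph induced by $\mathcal V:=\mathcal M\cup\mathcal C$. If a new vertex is joined to all of $\mathcal M$, that vertex and $\mathcal V$ form a block of the enlarged graph. Hence every component of $\mathcal G-\mathcal V$ has exactly one neighbor in $\mathcal V$.

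For each $n\in\mathcal V$, fix a tree spanning $n$ and the components attached to it. All other lines outside the core get zero weights. Let $d_n$ count the non-metered buses in this tree, including $n$ if $n\in\mathcal C$. Call $n$ a *root* if $d_n\ge1$. Paths from a tree to $\mathcal M$ pass through its root, so c1) gives

$$
\sum_{n\in\mathcal S}d_n\le T\rho(\mathcal S),\qquad\mathcal S\subseteq\mathcal V.\tag{4}
$$

From here on, $\mathbf A$ and $\mathbf B$ denote the Laplacians of the core. A vector is $\mathbf A$-*harmonic* if $(\mathbf{Av})_{\mathcal C}=\mathbf 0$. When $\mathbf A_{\mathcal C,\mathcal C}$ is invertible, such vectors satisfy $v_n=\mathbf h_n^\top\mathbf v_{\mathcal M}$ for unique $\mathbf h_n\in\mathbb C^{\mathcal M}$. Define $\mathbf k_n$ from $\mathbf B$ in the same way. Part a) of the next lemma is essentially known from [6].

**Lemma 3.** *a) For generic $\mathbf a$, the vectors $\{\mathbf h_n\}_{n\in\mathcal S}$ have rank $\rho(\mathcal S)$ for every $\mathcal S\subseteq\mathcal V$. The same holds for $\mathbf b$ and $\mathbf k_n$.*

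*b) Let $\Phi$ be a non-zero polynomial in variables $\xi_n^t$, where $n\in\mathcal V$ and $t\le T$. Suppose $\Phi$ is homogeneous in the variables of each slot, and has degree at most one in the variables of each bus. Then $\Phi\ne0$ at $\xi_n^t=1/v_n^t$, for generic $\mathbf a$ and generic $\mathbf A$-harmonic vectors $\mathbf v^t$ with $v_0^t=1$.*

Given such vectors $\mathbf v^t$, define the linear space

$$
\mathcal E:=\big\{(\mathbf w^t)_{t=1}^T:\ w_0^t\text{ and all }v_n^t(\mathbf{Bw}^t)_n,\ n\in\mathcal C,\text{ are independent of }t\big\}.
$$

An element of $\mathcal E$ is *admissible* if its entries are non-zero and, for each $n\ne0$, the $T$ numbers $U_n^t:=v_n^tw_n^t$ are distinct. It then defines the linear maps

$$
\boldsymbol\Omega_n:\ (x_s^t,x_\sigma^t)_{t=1}^T\ \longmapsto\ \big(\mathbf k_nx_s^t/v_n^t,\ \mathbf h_nx_\sigma^t/w_n^t\big)_{t=1}^T
$$

on $\mathbb C^2\otimes\mathbb C^T$. Put $\mathbf p_s:=(1,0)$, $\mathbf p_\sigma:=(0,1)$, $\mathbf p_\times:=(1,1)$, and $\boldsymbol\Delta:=[\mathbf p_s\otimes\mathbf 1\ \ \mathbf p_\sigma\otimes\mathbf 1]$.

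At each metered root, set aside one child as a *proxy*, and regard the children of the proxy as children of the root. Every root $n$ then has $d_n-1$ further buses in its tree. Each of them receives a label and two *placeholder* vectors:

| Label | Placeholders | Restriction |
|---|---|---|
| $\chi\in\{s,\sigma\}$ | $\mathbf p_\chi\otimes\mathbf e_t,\ \ \mathbf p_\chi\otimes\mathbf e_{t'}$ | none |
| mixed | $\mathbf p_\times\otimes\mathbf e_\tau,\ \ \mathbf p_\times\otimes(1/U_n^t)_t$ | $T\ge3$; a child of the root; at most one per tree |
| split | $\mathbf p_s\otimes\mathbf e_t,\ \ \mathbf p_\sigma\otimes\mathbf e_{t'}$ | $T=2$ |

The *reduced matrix* consists, for every root $n$, of the images under $\boldsymbol\Omega_n$ of $\boldsymbol\Delta$ and of the placeholders in the tree of $n$.

**Lemma 4.** *Suppose the reduced matrix has full column rank for some admissible element of $\mathcal E$, some labels, and some placeholder slots. Then $\mathbf S$ has full column rank for some complex experiment.*

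### C. Assigning columns to slots

We keep track of columns using *tokens* placed at the roots. Every root has an *own* token in each channel. A bus labeled $\chi$ adds two tokens in channel $\chi$ at its root. A mixed or split bus adds one token in each channel. A *schedule* gives each token a slot, so that the tokens sharing a slot and a channel sit at distinct buses forming an independent set.

Let $\mathcal X$ be the set of roots whose trees contain a mixed bus. By c2), $0\notin\mathcal X$. For $f\in\mathcal X$, let $\mathcal I_f$ be the two slots of its own and mixed $\sigma$-tokens, and let $\tau_f$ be the slot of its mixed $s$-token. Let $\mathcal Z_t$ collect the roots $n\ne0$ having an own or mixed $\sigma$-token in slot $t$.

**Lemma 5.** *There are labels and a schedule such that: i) $\tau_f\notin\mathcal I_f$ for all $f\in\mathcal X$; and ii) the set $(\mathcal Z_t\cap\mathcal X)\cup\{0\}$ is dependent for at most one $t$.*

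**Lemma 6.** *For this schedule, generic $\mathbf b$, and generic $(\mathbf a,\{\mathbf v^t\})$, some $(\hat{\mathbf w}^t)_t\in\mathcal E$ satisfies, for all $n\ne0$ and all $t$,*

$$
\hat w_n^t=0\iff n\in\mathcal Z_t.
$$

*Proof of Theorem 1.* Only sufficiency remains. Give the placeholders the slots of their tokens, with $\tau=\tau_f$ for mixed buses. Fix a generic $\mathbf b$.

Consider the matrix with a column $(\mathbf k_n\xi_n^t)_t$ for each own $s$-token, and a column $\mathbf k_n\otimes\mathbf e_t$ for every other $s$-token at root $n$ in slot $t$. Set each $(\xi_n^t)_t$ to the canonical vector of its token's slot. The matrix then has full column rank by Lemma 3a). Its maximal minors have the form required by Lemma 3b). It therefore has full column rank at $\xi_n^t=1/v_n^t$ for generic $(\mathbf a,\{\mathbf v^t\})$. Fix such a choice, for which Lemmas 3a) and 6 also hold.

Choose $\mathbf B$-harmonic vectors $\boldsymbol\omega^t$ with $\omega_0^t=1$, such that the numbers $v_n^t\omega_n^t$ are non-zero and distinct over $t$ for each $n\ne0$. This is possible because $\{0,n\}$ is independent for every core bus $n\neq0$. Then $\mathbf w^t:=\hat{\mathbf w}^t+\eta\boldsymbol\omega^t$ is admissible for small $\eta\ne0$. Rescale the columns of the reduced matrix and let $\eta\to0$:

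- For a root $n\notin\mathcal X\cup\{0\}$ with $n\in\mathcal Z_t$, the column $\eta\,\boldsymbol\Omega_n(\mathbf p_\sigma\otimes\mathbf 1)$ tends to a non-zero multiple of $\mathbf h_n\otimes\mathbf e_t$ in the $\sigma$-channel.
- For $f\in\mathcal X$, consider $\eta\,\boldsymbol\Omega_f(\mathbf p_\sigma\otimes\mathbf 1)$ and $\eta^2\boldsymbol\Omega_f(\mathbf p_\times\otimes(1/U_f^t)_t)$. Their $s$-parts tend to zero. Their $\sigma$-parts tend to combinations of $\{\mathbf h_f\otimes\mathbf e_t\}_{t\in\mathcal I_f}$, with coefficients $1/\omega_f^t$ and $1/(v_f^t(\omega_f^t)^2)$, respectively. The limits span both vectors, since the numbers $v_f^t\omega_f^t$ are distinct.
- Each placeholder $\mathbf p_\sigma\otimes\mathbf e_t$ gives a multiple of $\mathbf h_n\otimes\mathbf e_t$. If $0$ is a root, its own $\sigma$-column is a multiple of $\mathbf h_0\otimes\mathbf 1$.

These limits lie in the $\sigma$-channel, and they are independent by the schedule and Lemma 3a). For $\mathbf h_0\otimes\mathbf 1$, this is seen by inspecting the slot of its token.

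All remaining columns converge without rescaling, because $\tau_f\notin\mathcal I_f$. Up to non-zero factors, their $s$-parts form the full-rank matrix considered first. The limit is thus block triangular with full column rank. Hence the reduced matrix has full column rank for small $\eta\ne0$, and Lemmas 4 and 2 finish the proof. ∎

## IV. Minimum Number of Probing Slots

Condition c1) is a flow condition. Give each bus capacity $T$ and each non-metered bus a unit supply, and let the metered buses be sinks. By the max-flow min-cut theorem [9], all supplies can be routed exactly when c1) holds.

**Algorithm 1: Exact test for successful probing**

1. If c2) or c3) fails, declare failure.
2. Replace every bus by an entry node and an exit node, joined by an arc of capacity $T$.
3. For every line, add arcs of capacity $T$ from the exit of each end to the entry of the other.
4. Join a source to the entries of $\mathcal O$ by unit-capacity arcs. Join the exits of $\mathcal M$ to a sink by arcs of capacity $T$.
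5. Declare success if and only if the maximum flow equals $O$.

**Corollary 1.** *If two or more buses are shielded, no number of slots is successful. Otherwise, let*

$$
T_0:=\max_{\emptyset\ne\mathcal S\subseteq\mathcal O}\left\lceil\frac{|\mathcal S|}{\rho(\mathcal S)}\right\rceil\le O.
$$

*The minimum number of slots is $3$ if $T_0=2$ and some non-metered bus of degree one has a non-metered neighbor. In all other cases it is $T_0$.*

For even $T$, the hypothesis of [1, Th. 1] says that the flow can be routed over single lines. It implies c1) and c3), so Theorem 1 upgrades that result to actual rank whenever c2) holds. Three examples show the remaining differences.

*A line feeder.* Place $O$ loads in series between the substation and one inverter. For $O\ge3$, the test of [1] fails for every $T$. Corollary 1 shows that exactly $\lceil O/2\rceil$ slots are needed. The cap on useful slots in [1, Lemma 4] is thus a limit of the matching test, and not of probing.

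*A short lateral.* Place two loads in series behind an inverter. Condition c1) holds for $T=2$, but three slots are needed.

*Two leaves at the substation.* This placement passes the test of [1] for $T=2$. With the substation voltage fixed, $\mathbf J$ is nevertheless singular for every $T$.

## V. Conclusions

Local identifiability of constant-power loads from phasor probing data has been characterized for every feeder graph and every number of slots. It is governed by a vertex-capacitated flow, with one exception at the substation and one for two-slot probing. The result concerns single-phase grids without shunts and almost all parameter values. It does not bound the conditioning of $\mathbf J$, which may be poor for remote loads. Global uniqueness, non-phasor data, and multi-phase grids are not addressed here.

## Appendix

### Proof of Lemma 1

Suppose $|\mathcal S|>T\rho(\mathcal S)$. Let $\mathcal K$ be a set of $\rho(\mathcal S)$ buses meeting all paths from $\mathcal S$ to $\mathcal M$. Let $\mathcal W\subseteq\mathcal O$ be the set reachable from $\mathcal S\setminus\mathcal K$ in $\mathcal G-\mathcal K$. The voltages on $\mathcal W$ account for $2T|\mathcal W|$ columns of $\mathbf J$. These columns are supported on at most

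$$
2(T-1)\big(|\mathcal W|+|\mathcal K\cap\mathcal O|\big)+2T|\mathcal K\cap\mathcal M|
$$

rows. The columns outnumber the rows by $2(|\mathcal W|+|\mathcal K\cap\mathcal O|)-2T|\mathcal K|\ge2|\mathcal S|-2T\rho(\mathcal S)>0$.

If c2) fails, some non-zero $\delta\mathbf v$ supported on the shielded buses has $(\mathbf Y\delta\mathbf v)_0=0$. Using it in every slot satisfies (2).

If c3) fails, let $c$ be the leaf, $p$ its neighbor, and $y$ the admittance between them. The four columns of $v_c^1$ and $v_c^2$ are supported on the four coupling rows of $c$ and $p$. The sum $s_c+s_p$ depends on $v_c$ only through the line loss $\bar y|v_c-v_p|^2$, which is a real multiple of $\bar y$. Hence these four rows, restricted to these four columns, are dependent. ∎

### Proof of Lemma 2

Here $\mathbf A$ and $\mathbf B$ refer to the whole feeder. Let $\mathcal U$ be the variety of complex experiments. By regularity, the weights, the loads, and the voltages on $\mathcal P$ are local coordinates on $\mathcal U$. We first show that $\mathcal U$ is irreducible.

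By c2), a shielded bus is a leaf at the substation. Its two weights and two voltages contribute a separate irreducible factor to $\mathcal U$. We may thus assume that no bus is shielded.

Let $K:=\mathbb C(\mathbf a,\mathbf b,\mathbf s,\boldsymbol\sigma)$, and let $R$ be the coordinate ring over $K$ of the equations (3) for one slot. These equations have a solution over the Laurent series field $K((\eta))$. To see this, substitute $(\mathbf v,\mathbf w)=(\tilde{\mathbf v},\tilde{\mathbf w})/\eta$, with $\tilde{\mathbf v}$ and $\tilde{\mathbf w}$ equal to $1$ on $\mathcal P$ and to $\eta$ at the substation. The right-hand sides become $\eta^2s_n$ and $\eta^2\sigma_n$.

At $\eta=0$, the harmonic extensions solve this system. Their entries on $\mathcal O$ are non-zero in $K$, since they are positive for positive weights when no bus is shielded. The Jacobian at this solution is therefore invertible, and the formal implicit function theorem gives the claimed series.

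It follows that $R\ne0$. Since $R$ is a localization of a polynomial ring in the weights and voltages, it is an integrally closed domain. Any element of its fraction field that is algebraic over $K$ thus lies in $R$. Such elements form a field embedding in $K((\eta))$, so they belong to $K$. In characteristic zero, this means that $R$ is geometrically integral. Hence its $T$-fold tensor power over $K$ is a domain. Every component of $\mathcal U$ dominates the space of weights and loads, because these are among the local coordinates. So $\mathcal U$ is irreducible.

By hypothesis, some maximal minor of $\mathbf S$ is now non-zero on a dense subset of $\mathcal U$. In local coordinates it is a non-zero holomorphic function. Its restriction to the physical locus, where paired variables are conjugate, is real-analytic and vanishes on no open set. Its zeros there form a null set. Off this set, (2) shows that $\mathbf J$ has full column rank, provided the metered voltages are non-zero.

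The regular physical state sequences map smoothly to the space of experiments, which has the same dimension. The null set therefore has a null image. Finally, in one slot, the states that are irregular or have a zero voltage form a proper real algebraic subset of the admittance–voltage space. Indeed, the flat state with positive admittances lies outside it. Its image in the admittance–injection space is null as well. ∎

### Proof of Lemma 3

*a)* Take positive weights, and let $\mathcal K$ meet all paths from $\mathcal S$ to $\mathcal M$. The values of a harmonic vector on $\mathcal K$ determine its values on $\mathcal S$. The rank is thus at most $\rho(\mathcal S)$ for positive weights, and hence generically.

Conversely, extend $\rho(\mathcal S)$ disjoint paths to a spanning forest with one metered bus per tree. Give the forest unit weights and all other lines zero weight. Then $\mathbf h_n=\mathbf e_m$ whenever $n$ is in the tree of $m$, so the rank is attained.

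*b)* Build the core from $\mathcal M$ by successively adding *ears*, that is, paths with two distinct old ends and new interior buses. Any core bus not yet added lies on a path between two metered buses, and a segment of that path is an ear.

For an ear with ends $x$ and $y$, give its interior buses generic positions $r_n$, and give its ends the positions $0$ and $1$. A line of the $j$-th ear joining consecutive positions $r$ and $r'$ gets weight $\epsilon^j/(r'-r)$. Other lines get zero weight. Divide the harmonic equations inside ear $j$ by $\epsilon^j$ and let $\epsilon\to0$. The limit system is block triangular and invertible, with solution

$$
v_n^t=(1-r_n)v_x^t+r_nv_y^t.\tag{5}
$$

By continuity, it suffices to show that $\Phi$ does not vanish identically on the family (5).

By induction, the voltages in (5) are pairwise distinct affine combinations of the metered voltages. Let $n$ be the last bus added. As a function of $r_n$, the quantity $1/v_n^t$ has a pole at $v_x^t/(v_x^t-v_y^t)$. This ratio is a non-constant function of the probed voltages of slot $t$, since no affine combination of metered voltages vanishes identically. The $T$ poles are therefore generically distinct, and $1,1/v_n^1,\dots,1/v_n^T$ are linearly independent functions of $r_n$.

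Consequently, if $\Phi$ vanishes on (5), so does each of its coefficients with respect to the variables of bus $n$. Repeat this in reverse order for all of $\mathcal C$. The voltages on $\mathcal P$ are free, so $\Phi$ vanishes whenever all $\xi_0^t=1$. Homogeneity then gives $\Phi=0$, a contradiction. ∎

### Proof of Lemma 4

Scaling $(\mathbf w,\mathbf s,\boldsymbol\sigma)$ by a common factor preserves (3) and the rank of $\mathbf S$. Any common non-zero value of $w_0^t$ is thus acceptable.

*Step 1: the core.* The given vectors solve (3) on the core with $\boldsymbol\sigma=\mathbf 0$. The linearized equations on $\mathcal C$ are

$$
\delta\sigma_n=w_n(\mathbf A\delta\mathbf v)_n,\qquad\delta s_n=v_n(\mathbf B\delta\mathbf w)_n+(s_n/v_n)\,\delta v_n.
$$

They are triangular, so the states are regular. Multiplying $\mathbf a$ by a large number $\mu$ leaves the states and the vectors $\mathbf h_n$ unchanged, and makes $\delta\mathbf v$ of order $1/\mu$.

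Let $\mathbf F_n$ be the sensitivity of the metered currents to slot-wise power injections at $n$. Then $\mathbf F_n\to-\boldsymbol\Omega_n$ as $\mu\to\infty$. For power delivered by a tree to a metered bus, $\mathbf F_n=-\boldsymbol\Omega_n$ exactly. Fix $\mu$ so large that the reduced matrix keeps full rank with $\mathbf F_n$ in place of $\boldsymbol\Omega_n$.

*Step 2: one line.* Attach a bus $c$ with load $(s,\sigma)$ to a parent $p$ through non-zero weights $(a,b)$. Hold the parent's voltages fixed, with $U:=v_pw_p\ne0$. Put $\alpha:=s/b$, $\beta:=\sigma/a$, and $\ell:=(v_c-v_p)(w_c-w_p)$. The equations at $c$ read

$$
b\,v_p(w_c-w_p)=s-b\ell,\qquad a\,w_p(v_c-v_p)=\sigma-a\ell.
$$

Their two sides express the power delivered to $p$. Multiplying them gives

$$
\ell^2-(U+\alpha+\beta)\ell+\alpha\beta=0.\tag{6}
$$

Each simple solution $\ell$ of (6) yields a regular state with $v_cw_c=U+\alpha+\beta-\ell$. The derivative of the delivered power with respect to $(s,\sigma)$ is

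$$
\mathbf I-\begin{bmatrix}b\\a\end{bmatrix}\begin{bmatrix}\ell_\alpha/b&\ell_\beta/a\end{bmatrix},\qquad(\ell_\alpha,\ell_\beta)=\frac{(\beta-\ell,\ \alpha-\ell)}{U+\alpha+\beta-2\ell}.\tag{7}
$$

Let $\mathbf H_c$ act on $\mathbb C^2\otimes\mathbb C^T$ by (7) in each slot. The parameters $(a,b,\alpha,\beta)$ are common to all slots, but the solution of (6) may be chosen slot by slot. Modulo $\boldsymbol\Delta$, the columns of $\mathbf H_c\boldsymbol\Delta$ span

$$
(b,a)\otimes\operatorname{span}\big\{(\ell_\alpha^t)_t,\ (\ell_\beta^t)_t\big\}.\tag{8}
$$

*Step 3: attaching the trees.* Suppose the data of Step 2 have been chosen for all tree lines, proceeding away from the core. For a bus at depth $j\ge1$, multiply its load and the weights of its parent line by $\epsilon^j$, and divide its equations by $\epsilon^j$. At $\epsilon=0$ the system is block triangular, with the regular blocks of Steps 1 and 2. The implicit function theorem gives a complex experiment for all small $\epsilon\ne0$.

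To find the limit of $\mathbf S$, linearize the undivided equations in the variables $(x_c,x_c'):=\epsilon^j(\delta v_c,\delta w_c)$. The $\sigma$-equation at $c$ tends to

$$
\delta\sigma_c+w_c\sum_{c'\text{ child of }c}a_{c'}x_{c'}=w_ca_cx_c+a_c(v_c-v_p)x_c',
$$

and the $s$-equation is symmetric. This is the linearization of Step 2, with the power delivered by the children added to the load. Roots receive power from their children in the same way. The limit system is again block triangular and invertible. Hence, if $n,c_1,\dots,c_j=c$ is the path from a root, the two columns of bus $c$ tend to $\mathbf F_c\boldsymbol\Delta$, where

$$
\mathbf F_c:=\mathbf F_n\mathbf H_{c_1}\cdots\mathbf H_{c_j}.
$$

It remains to choose the line data so that these columns, together with $\mathbf F_n\boldsymbol\Delta$ for $n\in\mathcal C$, are independent.

*Step 4: proxies and split buses.* In a tree without a split bus, give the proxy, if any, $\alpha=\beta=\ell=0$. It then has the voltages of its root, and it supplies the columns $\mathbf F_n\boldsymbol\Delta$.

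If a tree has a split bus, then $T=2$. By (4) and c3), its root is metered and has exactly two further buses, both adjacent to the root. We take the star as its tree. Give both children $\alpha=\beta=0$, with $\ell=U$ in slot 1 and $\ell=0$ in slot 2. The matrices (7) are then

$$
\begin{bmatrix}0&-b/a\\-a/b&0\end{bmatrix}\quad\text{and}\quad\mathbf I.
$$

With different ratios $b/a$ for the two children, their four columns $\mathbf H_c\boldsymbol\Delta$ span $\mathbb C^2\otimes\mathbb C^2$. They can therefore replace $\boldsymbol\Delta$ and the two placeholders.

*Step 5: the other buses.* Process these from the roots outward. When $c$ is reached, the current independent list contains $\mathbf F_p\boldsymbol\Delta$. It also contains the images under $\mathbf F_p$ of the two placeholders of $c$, and of the matrix $\mathbf N$ of placeholders of its descendants. The columns of $\mathbf N$ are coordinate vectors. The parent's products $U^t$ are distinct and non-zero.

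We replace the images of all these placeholders by $\mathbf F_p\mathbf H_c[\boldsymbol\Delta\ \ \mathbf N]$. We must preserve independence and make the products $v_c^tw_c^t$ distinct and non-zero.

*Label $\sigma$.* Let $\boldsymbol\phi(\alpha):=(1/(U^t+\alpha))_t$. Modulo all other columns in the list, the map $\mathbf z\mapsto\mathbf F_p(\mathbf p_\sigma\otimes\mathbf z)$ has rank at least two. The vectors $\boldsymbol\phi(\alpha)$ span $\mathbb C^T$, so their images do not stay on one line through the origin. The images of $\boldsymbol\phi(\alpha)$ and its derivative $\boldsymbol\phi'(\alpha)$ are therefore independent for generic $\alpha\ne0$. Fix such an $\alpha$.

Take the solution of (6) that tends to zero as $\beta\to0$. Then

$$
\ell_\beta\to\frac{\alpha}{U+\alpha},\qquad\frac{\ell_\alpha}{\beta}\to\frac{U}{(U+\alpha)^2},
$$

so (8) tends to $(b,a)\otimes\operatorname{span}\{\boldsymbol\phi,\boldsymbol\phi'\}$. Next take $a=1$ and let $b\to0$. Then $(b,a)\to\mathbf p_\sigma$, and (7) tends to $\operatorname{diag}(1,U/(U+\alpha))$, which only rescales the columns of $\mathbf N$. Independence thus holds for small $b\ne0$ and sufficiently smaller $\beta\ne0$. The new products are close to $U^t+\alpha$, as required. Label $s$ is symmetric.

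*Mixed label.* Here $U^t=U_n^t$. Take $a=b=1$, $\beta=0$, and a small $\alpha\ne0$. The solutions $\ell=0$ and $\ell=U+\alpha$ of (6) give, respectively,

$$
(\ell_\alpha,\ell_\beta)=\Big(0,\frac{\alpha}{U+\alpha}\Big)\quad\text{and}\quad\Big(1,\frac{U}{U+\alpha}\Big).
$$

Use the first in every slot except $\tau$. In slot $\tau$, temporarily use the combination of the two pairs with coefficients $1-\alpha$ and $\alpha$. Then (8) equals $\mathbf p_\times\otimes\operatorname{span}\{\mathbf e_\tau,\boldsymbol\phi(\alpha)\}$. As $\alpha\to0$, this tends to the span of the placeholders, while $\mathbf H_c\to\mathbf I$. So some maximal minor of the new list is non-zero for small $\alpha$.

Changing the coefficient of the combination is a rank-one update of the list, so this minor is affine in that coefficient. It is therefore non-zero for one of the two true solutions. Finally, move $\beta$ slightly away from zero. The new products are close to $U^t+\alpha$, except possibly in slot $\tau$, where the product may be the small non-zero number $\alpha\beta/\ell$. They are thus distinct and non-zero. ∎

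### Proof of Lemma 5

By Lemma 3a), $\rho$ is a matroid rank function on $\mathcal V$. Let $D^\chi(\mathcal S)$ count the $\chi$-tokens in $\mathcal S$. Edmonds' theorem [8] states that a matroid splits into $T$ independent sets if and only if every subset has size at most $T$ times its rank. Treating tokens as parallel copies of their roots, a schedule exists exactly when

$$
D^\chi(\mathcal S)\le T\rho(\mathcal S)\quad\text{for all }\mathcal S\subseteq\mathcal V\text{ and both }\chi.\tag{9}
$$

In each tree, use the labels $s$ and $\sigma$ equally often, with one mixed or split bus if $d_n$ is even. Each channel then has $d_n$ tokens at $n$, and (9) follows from (4). For $T\le2$ we have $\mathcal X=\emptyset$ and are done. For $T\ge3$, choose labels satisfying (9) with $|\mathcal X|$ minimum.

Call $\mathcal S$ *$\chi$-tight* if it attains equality in (9). By submodularity, unions and intersections of $\chi$-tight sets are $\chi$-tight.

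*Claim. Every non-empty $\mathcal X'\subseteq\mathcal X$ has an element $f$ such that, in some channel, a tight set contains $\mathcal X'\setminus\{f\}$ but not $f$.*

Suppose not. Since unions of tight sets are tight, for every $f\in\mathcal X'$ and every $\chi$ there is an $f'\in\mathcal X'\setminus\{f\}$ such that all $\chi$-tight sets containing $f'$ contain $f$. Call the step $(f,\chi)\to(f',\chi)$ a *transfer*. Moving token mass along a transfer increases the mass of no tight set. Call the step from $(f,\chi)$ to the same root in the other channel a *switch*.

Walk by alternating transfers and switches until a pair first repeats. This gives a simple cycle of length at least three. It contains a switch, and never both switches at one root. Move a small mass along every transfer of this cycle. The inequalities (9) remain valid. Since the cycle is closed, the net effect is to move that mass backward along its switches. So (9) allows the two tokens of each mixed bus to be divided fractionally between the channels, with some division unequal.

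Now take one copy of the core per channel, with bus capacities $T$ and sinks $\mathcal M$. Non-mixed tokens are fixed unit supplies. Each mixed bus is a supply of two that may enter either copy at its root. By max-flow min-cut, the fractional division is realized by a flow. Flow polytopes with integer data have integer vertices [9], so some integer flow also divides a mixed bus unequally. Relabel every mixed bus whose two units enter a single channel. This preserves (9) and decreases $|\mathcal X|$, which proves the claim.

By the claim, we can write $\mathcal X=\{f_1,\dots,f_k\}$ so that, for each $i$, some $\chi_i$-tight set $\mathcal S_i$ contains $f_1,\dots,f_{i-1}$ but not $f_i$. Since $f_i$ carries tokens, (9) gives $\rho(\mathcal S_i\cup\{f_i\})>\rho(\mathcal S_i)$. Hence $\mathcal X$ is independent.

It follows that $\mathcal X\cup\{0\}$ contains at most one circuit, say $\mathcal X_0\cup\{0\}$. If it exists, then $|\mathcal X_0|\ge2$, because every pair $\{0,f\}$ is independent. Let $f_j$ be the last element of $\mathcal X_0$, and $f'$ another one. Exchanging the labels $s$ and $\sigma$ everywhere if necessary, assume $\chi_j=\sigma$.

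Take any schedule, and let $\mathcal J_f$ be the two slots of the own and mixed $s$-tokens at $f$. In channel $\chi_i$, the tokens of each slot inside $\mathcal S_i$ form a basis of $\mathcal S_i$. We may therefore apply any permutation of the slots to all $\chi_i$-tokens outside $\mathcal S_i$, and still have a schedule. This moves the pair of slots of $f_i$ in that channel to any desired pair, without affecting $f_1,\dots,f_{i-1}$.

Do so for $i=1,\dots,k$ in turn, arranging $\mathcal I_{f_i}\ne\mathcal J_{f_i}$. At $i=j$, also arrange $\mathcal I_{f_j}\ne\mathcal I_{f'}$. This is possible because $T\ge3$ provides at least three pairs. Then $\mathcal X_0\subseteq\mathcal Z_t$ for at most one $t$, which is ii). Finally, exchange the own and mixed $s$-tokens at $f$ where needed, so that $\tau_f\in\mathcal J_f\setminus\mathcal I_f$. This is i). ∎

### Proof of Lemma 6

Let $\mathbf G$ be the inverse of $\mathbf B_{\mathcal C,\mathcal C}$, padded with zero rows for metered buses. The space $\mathcal E$ is parametrized freely by the values $w_m^t$ on $\mathcal P$, the common value $w_0$, and the loads $s_i$ on $\mathcal C$:

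$$
w_n^t=\mathbf k_n^\top\mathbf w_{\mathcal M}^t+\sum_{i\in\mathcal C}G_{ni}\,s_i/v_i^t.\tag{10}
$$

Fix a slot $\theta$ and a core bus outside $\mathcal Z_\theta\cup\{0\}$. Add this bus to $\mathcal Z_\theta$, and denote the resulting sets by $\mathcal Z_t'$. We show that the linear forms $w_n^t$, for $n\in\mathcal Z_t'$ and $t\le T$, are independent. The added form is then non-zero on the subspace where the prescribed zeros hold. As the added bus and slot are arbitrary, a generic point of that subspace proves the lemma.

Let $\Lambda$ be the space of vectors $\boldsymbol\lambda\in\mathbb C^{\mathcal V\setminus\{0\}}$ for which $\sum_n\lambda_n\mathbf k_n$ is a multiple of $\mathbf e_0$. Define linear functionals on $\Lambda$ by

$$
\sum_n\lambda_n\mathbf k_n=\gamma_0(\boldsymbol\lambda)\mathbf e_0,\qquad\gamma_i(\boldsymbol\lambda):=\sum_n\lambda_nG_{ni},\quad i\in\mathcal C.
$$

The map $(\gamma_i)_{i\in\mathcal C}$ is injective on $\Lambda$. Indeed, a vector in its kernel is supported on $\mathcal P$, where $\mathbf k_m=\mathbf e_m$.

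Let $\Lambda_t\subseteq\Lambda$ consist of the vectors supported on $\mathcal Z_t'$. By (10), a relation among our forms is a tuple $\boldsymbol\lambda^t\in\Lambda_t$ with

$$
\sum_t\xi_i^t\,\gamma_i(\boldsymbol\lambda^t)=0,\qquad i\in\mathcal C\cup\{0\},\tag{11}
$$

where $\xi_i^t=1/v_i^t$. The spaces $\Lambda_t$ and the functionals depend only on $\mathbf b$. By Lemma 3b), it suffices to show that (11) has only the zero solution for some values of $\xi_i^t$.

This holds if there are disjoint sets $\mathcal Q_t\subseteq\mathcal C\cup\{0\}$ such that $(\gamma_i)_{i\in\mathcal Q_t}$ is injective on $\Lambda_t$. One then takes $\xi_i^t=1$ for $i\in\mathcal Q_t$, and zero otherwise.

First ignore the added bus. Since $\mathcal Z_t$ is independent, each $\Lambda_t$ has dimension at most one. When it is non-zero, it has a generator $\boldsymbol\lambda^t$ with $\gamma_0(\boldsymbol\lambda^t)=1$. By Lemma 5 ii), all generators but at most one involve a root outside $\mathcal X$. Such a root lies in only one $\mathcal Z_t$, so the generators are linearly independent.

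Their images under $(\gamma_i)_{i\in\mathcal C}$ are independent too. A non-zero term in a non-zero maximal minor provides distinct buses $i_t\in\mathcal C$ with $\gamma_{i_t}(\boldsymbol\lambda^t)\ne0$. Put $\mathcal Q_t:=\{i_t\}$ for these slots, and $\mathcal Q_t:=\emptyset$ for the others.

The added bus raises $\dim\Lambda_\theta$ by at most one. If it does, pick a non-zero $\boldsymbol\lambda\in\Lambda_\theta$ annihilated by the functionals in $\mathcal Q_\theta$. Pick $i\in\mathcal C$ with $\gamma_i(\boldsymbol\lambda)\ne0$, and add $i$ to $\mathcal Q_\theta$. If $i=i_t$ for some other slot $t$, replace $\mathcal Q_t$ by $\{0\}$, which is valid because $\gamma_0(\boldsymbol\lambda^t)=1$. The resulting sets have the required properties. ∎
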